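# The worst-case variance of SU(2) classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows (CS) built from collective SU(2) rotations and a Schur-basis measurement estimate every permutation-invariant observable $O$ on $n$ qubits. West *et al.* bounded their variance by $\frac43(n+1)^4\|O\|_\infty^2$. We determine how far this bound can be improved. Over all states and all permutation-invariant observables of unit spectral norm, the largest variance is $(2+o(1))n$, and the parity of the all-zero state attains it. No other unbiased estimator computed from one snapshot lowers the constant 2. More generally, for bounded observables and states of a large spin whose phase-space measures converge, we express the leading term of the variance as an average over triangles inscribed in the sphere. For unit-norm permutation-invariant observables with SU(2) components of spin at most $k$, the worst case is $\Theta(k[1+\log\min(k,n/k)])$, uniformly in $1\le k\le n$. The proofs rest on an identity that writes dephasing as the Funk transform of a time-reversed observable.

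## I. Introduction

The cost of a CS protocol is set by the variance of its estimators [1]. For protocols based on a group, West *et al.* [2] showed that a suitable measurement basis makes the measurement channel easy to invert. The variance is harder to control, because it involves a third moment over the group and a maximization over states.

One of the main examples of Ref. [2] applies $U^{\otimes n}$, with $U\in\mathsf{SU}(2)$ Haar random, and measures in the Schur basis. Theorem 3 there bounds the variance for a permutation-invariant (PI) observable by $\frac43(n+1)^4\|O\|_\infty^2$. Applying the 2-norm bound of the same paper to each Schur block improves this to $(n+1)(2n+1)\|O\|_\infty^2$. We know of no better bound for this protocol.

For comparison, one can apply a fully random unitary inside each block [3], in which case the formula of Ref. [1] gives a worst case of $n+O(1)$. The SU(2) protocol uses only a two-parameter family of bases, far from a 2-design, and it is not clear that it can compete.

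We show that it loses only a factor of two. Its worst-case variance is $(2+o(1))n$, and the factor cannot be removed by changing the unbiased estimator. The constant comes from a formula for the leading term of the variance at large spin. We also find, up to constants, the worst case for observables confined to the isotypics of spin at most $k$.

On a single spin the protocol is Stern–Gerlach tomography along a random axis. Reconstruction formulas for this setting are well known [4–6], and Ref. [7] bounds the Hilbert–Schmidt error of the reconstructed state. The closest results on shadow variances are fermionic. Reference [8] obtains sharp bounds for Slater overlaps and quadratic observables. Reference [9] proves a spectral-norm bound with a single inverse power of the channel eigenvalue, for matchgate shadows and observables of one Majorana degree. For SU(2) observables spread over many isotypics, we find that such a bound holds only up to a logarithm, which we determine.

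## II. Main results

We first fix notation. Let $V$ be the spin-$j$ irrep, with dimension $d=2j+1$ and generators $J_1,J_2,J_3$. The operator space $\mathcal L=\operatorname{End}V$ splits into irreps $\mathcal L^\ell$ of spin $\ell=0,\dots,2j$. Put
$$v_a=[J_a,\cdot\,],\qquad \Delta=\sum_a v_a^2,\qquad \Lambda=\sqrt{1+4\Delta},$$
so that $\Lambda=2\ell+1$ on $\mathcal L^\ell$.

Within each Schur block, the protocol measures $\omega\cdot J$ along a uniformly random axis $\omega$. Let $\mathcal A_\omega$ be the dephasing channel in the eigenbasis $|\omega,m\rangle$. The measurement channel is $\mathcal M=\mathbb E_\omega\mathcal A_\omega=\Lambda^{-1}$ [2]. Hence
$$\hat o=\langle\omega,m|\Lambda O|\omega,m\rangle,\qquad \mathbb E[\hat o^2]=\mathbb E_\omega\operatorname{Tr}\big[\rho\,\mathcal A_\omega(\Lambda O)^2\big].\tag{1}$$

**Definition 1.** An observable has *degree at most $k$* if its components in the SU(2) isotypics of spin $\ell>k$ vanish. Let $\mathsf V(n,k)$ be the supremum of $\operatorname{Var}[\hat o]$ over all $n$-qubit states and all PI observables of degree at most $k$ with $\|O\|_\infty\le1$.

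Every $n$-qubit observable has degree at most $n$, so $\mathsf V(n,n)$ is the unrestricted worst case.

**Theorem 1.** *As $n\to\infty$,*
$$\mathsf V(n,n)=(2+o(1))\,n.$$
*The parity $\sigma_z^{\otimes n}$ has variance $(2+o(1))n$ in the state $|0\rangle^{\otimes n}$.*

The estimator (1) is one of many that are unbiased for every state. None of the others has a smaller leading constant.

**Theorem 2.** *Let the input be the maximally mixed state of the symmetric subspace, and consider estimators that are unbiased for every state.*

*(a) There are PI observables of unit spectral norm for which every such estimator, computed from one SU(2) snapshot, has variance at least $2n-O(\sqrt n)$.*

*(b) For any fixed single-copy measurement, there is a PI observable of unit spectral norm for which every such estimator has variance at least $n$.*

Part (b) is a standard frame argument [10], included for comparison.

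The upper bound in Theorem 1 follows from a formula for individual states and observables. Let $|y\rangle$ be the coherent state pointing along $y\in S^2$, and let $\mathrm dy$ be the uniform probability measure.

**Definition 2.** The *Husimi measure* of a state $\rho$ and the *chord measure* of an observable $O$ on $V$ are
$$\nu_\rho=d\,\langle x|\rho|x\rangle\,\mathrm dx,\qquad \mu_O=d\,|\langle y|O|y'\rangle|^2\,\mathrm dy\,\mathrm dy'.$$

Both marginals of $\mu_O$ equal $\langle y|O^2|y\rangle\,\mathrm dy$, which is at most $\mathrm dy$ when $\|O\|_\infty\le1$. For distinct points of the sphere, define
$$G(x,y,y')=\frac{|y-y'|}{\text{distance from $x$ to the line through $y,y'$}}.$$
This is the ratio of base to height in the flat triangle $xyy'$. Set $G=0$ when two of the points coincide.

**Theorem 3.** *Along a sequence of spins $j\to\infty$, let $\rho_j$ be states and $O_j$ observables with $\|O_j\|_\infty\le1$. If $\nu_{\rho_j}\to\nu$ and $\mu_{O_j}\to\mu$ weakly, then*
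$$\frac{\operatorname{Var}[\hat o]}{2j+1}\longrightarrow\frac2\pi\iint G(x,y,y')\,\mathrm d\mu(y,y')\,\mathrm d\nu(x).\tag{2}$$

By compactness, the convergence hypothesis always holds along a subsequence.

Our last theorem is not asymptotic. For observables of degree at most $k$, the largest inverse channel eigenvalue is $2k+1$. The worst-case variance exceeds this by a logarithmic factor, which is largest near $k=\sqrt n$.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $1\le k\le n$,*
$$c\le\frac{\mathsf V(n,k)}{k\,[1+\log\min(k,n/k)]}\le C.$$

The common ingredient of Theorems 1, 3 and 4 is a second way to dephase. Let $R_e=\exp(-i\pi\,e\cdot J)$ be the half-turn about a unit vector $e$. Let $\tau$ be time reversal, the linear anti-automorphism of $\mathcal L$ with $\tau(J_a)=-J_a$.

**Lemma 1.** *For every $O\in\mathcal L$,*
$$\mathcal A_\omega(O)=\mathbb E_{e\perp\omega}\,R_e\,\tau(O)\,R_e^{-1}.$$

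The average over a great circle is the Funk transform, which gains half a derivative. Since $\tau$ preserves the spectral norm, the function being transformed is bounded. The proofs in Appendix B therefore reduce to locating this function in frequency. The Funk transform also appears in spin phase-space tomography [6], where it acts on Wigner functions.

| Protocol | Worst case for $\Vert O\Vert_\infty\le1$ | Source |
|---|---|---|
| SU(2) shadows | $\le\frac43(n+1)^4$ | [2] |
| SU(2) shadows | $\le(n+1)(2n+1)$ | [2], applied blockwise |
| SU(2) shadows | $(2+o(1))n$ | Theorem 1 |
| SU(2) shadows, degree $\le k$ | $\Theta(k[1+\log\min(k,n/k)])$ | Theorem 4 |
| Haar-random basis in each block | $n+O(1)$ | follows from [1, 3, 10] |

*Table I. Variances for PI observables on $n$ qubits.*

## III. Applications

*Sample complexity.* By median of means [1], $O(n\,\varepsilon^{-2}\log(M/\delta))$ snapshots suffice to estimate $M$ unit-norm PI observables to accuracy $\varepsilon$, with failure probability $\delta$. For states in the symmetric subspace, each snapshot needs only a collective rotation and a measurement of the Hamming weight.

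*Few-body observables.* A sum of Pauli strings of weight at most $k$ has degree at most $k$. Every $k$-local PI observable therefore has variance $O(k\log 2k)\|O\|_\infty^2$, whatever the number of qubits. The examples behind the lower bound of Theorem 4 have degree at most $k$, but we do not claim that they are $k$-local on the full $n$-qubit space.

*Sublinear variance.* For unit-norm observables $O_j$ on a single spin and arbitrary states $\rho_j$,
$$\operatorname{Var}[\hat o]=o(j)\quad\Longleftrightarrow\quad\sum_a\|[J_a,O_j]\|_2^2=o(j^3).$$
To see this, pass to a subsequence as in Theorem 3. The sum divided by $j^2d$ tends to $\int|y-y'|^2\mathrm d\mu$, by Fact 4 below. Also $G\ge|y-y'|/2$ almost everywhere. Both conditions thus say that every limit $\mu$ lives on the diagonal. Whether the variance is sublinear depends only on the observable.

*The maximally mixed state.* This case checks the constant in (2). The second moment is exactly $\operatorname{Tr}[O\Lambda O]/d$, so the limit should be $\int|y-y'|\,\mathrm d\mu$. Let $\omega_\varphi$ run over the directions orthogonal to the chord $yy'$. The inverse distance from $x$ to that line is $\int_0^\pi\delta(\omega_\varphi\cdot(x-y))\,\mathrm d\varphi$. Its mean over $x$ is $\pi/2$, as required.

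## IV. Discussion

The exponent 4 in the bound of Ref. [2] can be lowered to 1 and no further. At leading order, restricting the random unitaries to rotations doubles the worst-case variance. Our upper bound $O(n)$ holds for every $n$, but the constant 2 is obtained by compactness, and we have no rate for the $o(1)$ in Theorem 1.

Theorem 2 shows that the constant belongs to the measurement. We have not shown the same for the logarithm in Theorem 4, which leaves the question:

> *Can a different unbiased estimator, using the same snapshots, achieve variance $O(k)$ for all unit-norm observables of degree at most $k$?*

It would also be interesting to extend (2) to the symmetric powers of higher unitary groups, whose weight bases are likewise covered by Ref. [2].

## Appendix A: Technical preliminaries

We write $\lesssim$ for inequality up to an absolute constant, and $\asymp$ when this holds in both directions.

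### 1. Reduction to one spin

A PI observable is block diagonal in the Schur basis. Its second moment is a convex combination of expressions (1) with $j\le n/2$. Conversely, an observable on the symmetric subspace ($j=n/2$), extended by zero, is PI with the same norm and degree.

It therefore suffices to study one spin. We take $j\ge1/2$, since $j=0$ is trivial. For $\|O\|_\infty\le1$, the variance and the second moment differ by at most 1. The second moment is linear in $\rho$, so upper bounds need only be proved for pure states.

### 2. Standard facts

Let $\xi=-i\,e\times\nabla$ be the orbital angular momentum on the sphere, so that $\xi^2=p(p+1)$ on harmonics of degree $p$. Let $\Pi_p$ project onto degrees at most $p$, for real $p$.

**Fact 1** [11]. The Funk transform $\mathcal FF(\omega)=\mathbb E_{e\perp\omega}F(e)$ multiplies harmonics of degree $p$ by the Legendre value $P_p(0)$. This vanishes for odd $p$. For even $p$, we have $\frac12\le(p+1)P_p(0)^2\le1$ and $pP_p(0)^2\to2/\pi$.

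**Fact 2.** Let SU(2) act by isometries on a finite-dimensional normed space, with generators $T_a$. Then $\exp(-tT^2)=\int h_t(g)\,g\,\mathrm dg$, where the heat kernel $h_t$ is a probability density. With $|g|\in[0,\pi]$ the rotation angle,
$$\|T_a\exp(-tT^2)\|\lesssim t^{-1/2},\qquad\int h_t(g)\,|g|\,\mathrm dg\lesssim t^{1/2}.$$
The first bound follows from the integrated Li–Yau inequality $\int|\nabla h_t|^2/h_t\le3/(2t)$ [12]. The second follows from $\int h_t\,(1-\cos|g|)=\frac32(1-\exp(-2t))$.

**Fact 3.** For $f\in C_c^\infty((0,1))$ and $k\ge1$, we have $f(\Delta/k^2)=\int\kappa(g)\operatorname{Ad}_g\mathrm dg$ with
$$\int|\kappa(g)|\,(1+k|g|)\,\mathrm dg\lesssim\|f\|_{C^4}.$$
Indeed, at rotation angle $\theta$,
$$\kappa\,\sin(\theta/2)=\sum_\ell(2\ell+1)f\big(\ell(\ell+1)/k^2\big)\sin\big((\ell+\tfrac12)\theta\big).$$
Four summations by parts bound this by $O(k^2(1+k\theta)^{-4})$, and the Haar density is $\frac2\pi\sin^2(\theta/2)$.

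**Fact 4** [13]. For a fixed polynomial $P$, in any operator ordering,
$$\Big\|P(J/j)-d\int P(y)\,|y\rangle\langle y|\,\mathrm dy\Big\|_\infty=O(1/j).$$
Under the hypotheses of Theorem 3, it follows that for polynomials $P,Q$,
$$\operatorname{Tr}[\rho_jP(J/j)]\to\int P\,\mathrm d\nu,\qquad\frac1d\operatorname{Tr}[O_jP(J/j)O_jQ(J/j)]\to\int P(y)Q(y')\,\mathrm d\mu.\tag{A1}$$

We also use three elementary properties of coherent states. They resolve the identity as $d\int|y\rangle\langle y|\,\mathrm dy$. They satisfy $\|(J_a-jy_a)|y\rangle\|\le\sqrt j$. In the state $|y\rangle$, the observable $j-x\cdot J$ is binomial with parameters $2j$ and $|x-y|^2/4$.

Finally, fix $x\in S^2$ and let $e$ be uniform. Then $|e\cdot x|$ is uniform on $[0,1]$, so
$$y=x-2(e\cdot x)e\quad\text{has law}\quad\frac{\mathrm dy}{|x-y|},\qquad\text{and } |x-y|=2|e\cdot x|.\tag{A2}$$

## Appendix B: Proofs of main results

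### 1. Dephasing by half-turns

*Proof of Lemma 1.* Write $R_a$ for the half-turn about the $a$-th coordinate axis. In the $J_3$ basis, $\tau(O)=R_2^{-1}O^{\mathsf T}R_2$. Thus $\tau$ preserves Schatten norms, and commutes with adjoints, rotations and the $v_a$.

By covariance, take $\omega$ along the third axis. Each $e\perp\omega$ has $R_e=hR_2h^{-1}=h^2R_2$ with $h=\exp(-i\varphi J_3)$. Therefore $R_e\tau(O)R_e^{-1}=h^2O^{\mathsf T}h^{-2}$, whose average over $\varphi$ is the diagonal of $O$. ∎

Define a linear map $B:\mathcal L\otimes V\to L^2(S^2;V)$ by
$$B(A\otimes\psi)(e)=R_eAR_e^{-1}\psi.$$
Its image consists of even polynomials of degree at most $4j$. By (1) and Lemma 1, in a pure state $\psi$,
$$\mathbb E[\hat o^2]=\|\mathcal FB(\Lambda A\otimes\psi)\|^2,\qquad A=\tau(O).\tag{B1}$$

The space $\mathcal L\otimes V$ carries three commuting spins $j$:
$$X_a(A\otimes\psi)=A\otimes J_a\psi,\qquad Y_a(A\otimes\psi)=-AJ_a\otimes\psi,\qquad Z_a(A\otimes\psi)=J_aA\otimes\psi.$$
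We have $v=Y+Z$. Put $u=X+Z$ and $w=Y-X=v-u$. For a vector operator, $\perp$ denotes the part orthogonal to the point $e$ at which $B$ is evaluated. For example,
$$B(v_a^\perp\Psi)=B(v_a\Psi)-e_a\sum_ce_cB(v_c\Psi).$$

**Lemma 2.** *For every $\Psi\in\mathcal L\otimes V$,*
$$\xi_aB\Psi=2B(v_a^\perp\Psi)=2B(u_a^\perp\Psi),\qquad 2B(u\cdot v\,\Psi)=(\xi^2+2\,\xi\cdot J)B\Psi.$$

*Proof.* The map $B$ is equivariant, so it intertwines $X+Y+Z$ with $\xi+J$. For $t\perp e$, the operator $t\cdot J$ anticommutes with $R_e$. Hence, at the point $e$,
$$B(t\cdot X\,\Psi)=B(t\cdot Y\,\Psi),\qquad(t\cdot J)B\Psi=-B(t\cdot Z\,\Psi).$$
Together with $e\cdot\xi=0$, these give the first claim. The second follows from $(X+Y+Z)^2=j(j+1)+2\,u\cdot v$. ∎

Besides the Hilbert norm $\|\Psi\|$, we use
$$|\Psi|_2=\frac{\|\Psi\|}{\sqrt d},\qquad\|\Psi\|_\pi=\inf\Big\{\sum_i\|A_i\|_\infty\|\psi_i\|:\Psi=\sum_iA_i\otimes\psi_i\Big\},$$
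and abbreviate $[\Psi]=(\|\Psi\|_\pi|\Psi|_2)^{1/2}$. Each of $X_a,Y_a,Z_a$ is bounded by $j$ in both norms.

Let $E\ge0$ be a rotation-invariant operator on the pair of spins $X,Y$ or on the pair $X,Z$. With the trace taken over that pair,
$$\langle\Psi,E\Psi\rangle\le\frac{\operatorname{Tr}E}{d}\,\|\Psi\|_\pi^2.\tag{B2}$$
For $\Psi=A\otimes\psi$, this holds because the reduced operator on the pair is at most $\|A\|_\infty^2\,|\psi\rangle\langle\psi|\otimes\mathbb 1$, and the partial trace of $E$ is a scalar. The general case follows from the triangle inequality.

If $X+Y$ has spin $K\in\{0,\dots,2j\}$, then $|w|^2:=w\cdot w=4j(j+1)-K(K+1)\ge2j$. With $g_K=d^2-K^2=|w|^2+K+1$, it follows that
$$|w|^2\le g_K\le3|w|^2.\tag{B3}$$

**Lemma 3.** $\ \|B\Psi\|^2\lesssim\langle\Psi,|w|^{-1}\Psi\rangle\lesssim[\Psi]^2$.

*Proof.* Identify the pair $X,Y$ with $\mathcal L$ through $\langle\chi|\otimes\psi\mapsto|\psi\rangle\langle\chi|$. Up to a unitary on the remaining spin, $B\Psi(e)$ is the inner product of this pair with $R_e$. Expand $R_3=\sum_Ks_KT_{K0}$ in orthonormal tensor operators. By Schur's lemma, $B^\dagger B$ acts on spin $K$ as $\beta_K=|s_K|^2/(2K+1)$.

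We have $T_{K0}=t_K(J_3)$, where the $t_K$ are the orthonormal discrete Chebyshev polynomials. By parity, $s_K=0$ unless $K\equiv2j\pmod 2$. The recurrence coefficient linking $t_{K-1}$ and $t_K$ is $\frac12\sqrt{g_K}\,K/\sqrt{4K^2-1}$ [14]. This is $\frac12\sqrt{g_K}$ times the corresponding coefficient for Legendre polynomials.

By the Wigner–Eckart theorem, the matrix elements of $\{J_a,\cdot\,\}$ between spins $K-1$ and $K$ are therefore $\sqrt{g_K}$ times those of $e_a$ between spherical harmonics. For the latter,
$$|\langle K,1|e_+|K\pm1,0\rangle|^2=\frac{K(K+1)}{(2K+1)(2K+1\pm2)}.$$
For $K\not\equiv 2j$ with $1\le K<2j$, the coefficient of $T_{K1}$ in the identity $\{J_+,R_3\}=0$ now gives
$$\beta_{K-1}\,g_K=\beta_{K+1}\,g_{K+1}.$$
Since $g_K^2\ge g_{K-1}g_{K+1}$, the nonzero values of $\beta_K^2g_K$ increase with $K$. At the top, $t_{2j}(m)\propto(-1)^{j-m}\binom{2j}{j-m}$, so
$$\beta_{2j}=\frac{4^{2j}}{(4j+1)\binom{4j}{2j}}\lesssim g_{2j}^{-1/2}.$$
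Thus $\beta_K\lesssim g_K^{-1/2}\le|w|^{-1}$, which is the first inequality.

By (B3), the projector onto $|w|\le s$ has trace at most $3s^2$. Using (B2),
$$\langle\Psi,|w|^{-1}\Psi\rangle\le\int_0^\infty\min\Big(\frac{3s^2}{d}\|\Psi\|_\pi^2,\ \|\Psi\|^2\Big)\frac{\mathrm ds}{s^2}=2\sqrt3\,[\Psi]^2.\qquad∎$$

### 2. Suppression of low harmonics

The Funk transform gains little on low harmonics, so we must show that they carry little weight.

**Lemma 4.** *For $p\ge1$, $\ \|\Pi_pB(v_au_b\Psi)\|\lesssim p\,d\,[\Psi]$.*

*Proof.* Let $\|F\|_{-1}=\|(1+\xi^2)^{-1/2}F\|$. Multiplication by $e_a$ is bounded in this Sobolev norm, and $\|\xi_aF\|_{-1}\le\|F\|$. Write $F\equiv F'$ when $\|F-F'\|_{-1}\lesssim d\,[\Psi]$. Summing over repeated indices, Lemmas 2 and 3 give
$$B(v_au_b\Psi)\equiv e_ae_cB(v_cu_b\Psi)\equiv e_ae_cB(u_bv_c\Psi)\equiv e_ae_be_ce_{c'}B(u_{c'}v_c\Psi)\equiv e_ae_bB(u\cdot v\,\Psi)\equiv0.$$
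The first, third and fourth steps add or remove a transverse part, which has the form $\frac12\xi B(u\Psi)$ or $\frac12\xi B(v\Psi)$. The second uses $[v_c,u_b]=[Z_c,Z_b]$. The last uses the second identity of Lemma 2, together with $\|\xi_cB\Psi\|\lesssim d\,[\Psi]$. Finally, $\|\Pi_pF\|\lesssim p\|F\|_{-1}$. ∎

For $s\ge1$, let $H_s=\exp(-u^2/s^2)$. The group generated by $u$ acts as $A\otimes\psi\mapsto gA\otimes g\psi$, isometrically in both norms. We claim that each of the operators
$$Q=H_s,\qquad Q=s^{-1}u_aH_s,\qquad Q=\frac sd\,[v_a,H_s]$$
satisfies
$$\|Q\Psi\|_\pi\lesssim\|\Psi\|_\pi,\qquad|Q\Psi|_2\lesssim\frac sd\,\|\Psi\|_\pi.\tag{B4}$$

Fact 2 shows that all three are uniformly bounded in both norms. For the third, note that $[v_a,H_s]=[Z_a,H_s]$, and that the commutator of $Z_a$ with a group element $g$ has norm $O(j|g|)$. For $H_s$, the second bound in (B4) follows from (B2), since $\sum_{b\ge0}(2b+1)\exp(-2b(b+1)/s^2)\lesssim s^2$. For the other two, it follows by writing $H_s=H_{\sqrt2s}^2$.

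**Lemma 5.** *Let $1\le L\le d$. Suppose $\|A_0\|_\infty\le1/L$ and $\|v_bA_0\|_\infty\le1$ for all $b$. For a unit vector $\psi$, put $F=B(v_aA_0\otimes\psi)$. Then, for $p\ge1$,*
$$\|\Pi_pF\|^2\lesssim\frac pL\,\min\Big(1,\frac{pd}{L^2}\Big)^{1/3}.$$

*Proof.* Put $\Phi=A_0\otimes\psi$ and take $s\ge d/L$. Insert
$$\mathbb 1=H_s+2\sum_b\int_s^\infty u_b\,u_bH_\sigma\,\frac{\mathrm d\sigma}{\sigma^3}$$
between $v_a$ and $\Phi$. By (B4), $[u_bH_\sigma\Phi]\lesssim(\sigma/L)\sqrt{\sigma/d}$. Lemma 4 then yields
$$\|\Pi_pF\|\lesssim\|B(v_a\Xi)\|+\frac{p\sqrt d}{L\sqrt s},\qquad\Xi=H_s\Phi.\tag{B5}$$
Since $v_b\Xi=H_sv_b\Phi+[v_b,H_s]\Phi$ and $d/(sL)\le1$, (B4) gives
$$\|v_b\Xi\|_\pi\lesssim1,\qquad|v_b\Xi|_2\lesssim s/d.$$
Thus $\|B(v_a\Xi)\|\lesssim\sqrt{s/d}$. Choosing $s=pd/L$ proves $\|\Pi_pF\|^2\lesssim p/L$.

Now suppose also that $s\le L$, and split $v_a=u_a+w_a$. By Lemma 3 and (B4),
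$$\|B(u_a\Xi)\|^2\lesssim\frac{s^3}{L^2d}\le\frac{s^2}{Ld}.$$
The operator $|w|^{-1/2}w_a|w|^{-1/2}$ is Hermitian and similar to the contraction $w_a|w|^{-1}$, so it is itself a contraction. The first inequality of Lemma 3 gives
$$\|B(w_a\Xi)\|^2\lesssim\langle\Xi,|w|\,\Xi\rangle\le\|\Xi\|\sum_b\|(v_b-u_b)\Xi\|\lesssim\frac{s}{L\sqrt d}\cdot\frac s{\sqrt d}.$$
Hence $\|B(v_a\Xi)\|\lesssim s/\sqrt{Ld}$.

If $\gamma=pd/L^2\le1$, choose $s=\gamma^{2/3}L$, which lies in $[d/L,L]$. Both terms in (B5) are then $O(\gamma^{1/6}\sqrt{p/L})$. ∎

### 3. The upper bound in Theorem 4

Put $\lambda(L)=1+\log\min(L,d/L)$. For $F$ as in Lemma 5, we have $\|F\|\le1$. By Fact 1,
$$\|\mathcal FF\|^2\lesssim\sum_{p=1,2,4,\dots}\frac{\|\Pi_pF\|^2}{p}.$$
The terms with $p>L$ and those with $p<L^2/d$ are bounded by geometric series with sum $O(1/L)$. There are $O(\lambda(L))$ other terms, each $O(1/L)$. This gives the first bound below, and truncating the sum gives the second:
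$$\|\mathcal FF\|^2\lesssim\frac{\lambda(L)}L,\qquad\|\Pi_p\mathcal FF\|^2\lesssim\frac1L\Big(\frac{pd}{L^2}\Big)^{1/3}.\tag{B6}$$

Let $A$ have degree at most $k$, where $1\le k\le2j$, and let $\|A\|_\infty\le1$. From $\Lambda=\Lambda^{-1}+4\Delta\Lambda^{-1}$ we obtain
$$\Lambda A=\mathcal MA+\frac2{\sqrt\pi}\sum_a\int_0^\infty v_a\big(v_a\exp(-t\Delta)A\big)\,\frac{\exp(-t/4)}{\sqrt t}\,\mathrm dt.$$
The first term has spectral norm at most 1.

Let $L=L(t)$ be the point of $[1,k]$ nearest to $t^{-1/2}$. By Bernstein's inequality for trigonometric polynomials, $v_a$ is bounded by $k$ in spectral norm on operators of degree at most $k$. Together with Fact 2, this shows that $A_0=cL^{-2}v_a\exp(-t\Delta)A$ meets the hypotheses of Lemma 5, for an absolute $c>0$.

For any $f\ge0$, a change of variables gives
$$\int_0^\infty L^2f(L)\,\frac{\exp(-t/4)}{\sqrt t}\,\mathrm dt\lesssim f(1)+\int_1^kf(L)\,\mathrm dL+kf(k).$$
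Apply this with $f=1$, and then with the square roots of the two bounds in (B6). Using the triangle inequality and $\lambda(L)\le\lambda(k)+\log(k/L)$, we find
$$\|\Lambda A\|_\infty\lesssim k,\tag{B7}$$
$$\|\mathcal FB(\Lambda A\otimes\psi)\|^2\lesssim k\,\lambda(k),\tag{B8}$$
$$\|\Pi_p\mathcal FB(\Lambda A\otimes\psi)\|^2\lesssim p^{1/3}d^{2/3}\qquad(p\ge1).\tag{B9}$$

The upper bound in Theorem 4 follows from (B1) and (B8), applied in each block $j\le n/2$ with degree $\min(k,2j)$. ∎

### 4. Proof of Theorem 3

We begin with a limit lemma. Write $e_{xy}=(x-y)/|x-y|$.

**Lemma 6.** *Suppose $\nu_{\rho_j}\to\nu$. Let $C_j\in\mathcal L$ be uniformly bounded in spectral norm, with $d^{-1}\operatorname{Tr}[C_jP(J/j)]\to\int Pc\,\mathrm dy$ for all polynomials $P$, where $c\in L^\infty(S^2)$. Then, for every even polynomial $S$,*
$$\mathbb E_e\,S(e)\operatorname{Tr}[\rho_jR_e\tau(C_j)R_e^{-1}]\to\iint S(e_{xy})\,c(y)\,\frac{\mathrm dy\,\mathrm d\nu(x)}{|x-y|}.$$

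*Proof.* By Fact 1, $S=\mathcal FS'$ for an even polynomial $S'$. By Lemma 1 and the self-adjointness of $\mathcal F$, the left side equals
$$\mathbb E_\omega\,S'(\omega)\operatorname{Tr}[\rho_j\mathcal A_\omega(C_j)]=\int\kappa(g)\operatorname{Tr}[\rho_j\,gC_jg^{-1}]\,\mathrm dg.$$
Here $\kappa\,\mathrm dg$ is the image of $S'(\omega)\,\mathrm d\omega\,\mathrm d\varphi/2\pi$ under the axis–angle parametrization. Thus $\kappa\in L^1(\mathsf{SO}(3))$, and $\kappa$ does not depend on $j$.

For orthonormal harmonic polynomials $Y_{\ell m}$, the symmetrized operators $Y_{\ell m}(J/j)$ span $\mathcal L^\ell$. By Fact 4, they are asymptotically orthonormal for the normalized trace. For each fixed $\ell$, the component of $C_j$ in $\mathcal L^\ell$ is therefore $c_\ell(J/j)+o(1)$ in spectral norm, where $c_\ell$ is the degree-$\ell$ part of $c$.

By (A1), the integral converges to $\iint\kappa(g)\,c(g^{-1}x)\,\mathrm dg\,\mathrm d\nu(x)$ whenever $\kappa$ is a finite sum of matrix coefficients. Density and uniform boundedness extend this to every $\kappa\in L^1$.

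The mean of $c$ over the circle through $x$ about the axis $\omega$ is $\mathbb E_{e\perp\omega}\,c(x-2(e\cdot x)e)$. The limit is thus $\int\mathbb E_e\,S(e)\,c(x-2(e\cdot x)e)\,\mathrm d\nu(x)$, and (A2) finishes the proof. ∎

Put $O_j'=\Lambda O_j/d$. These observables are uniformly bounded by (B7). Their chord measures converge to $\mu'=|y-y'|^2\mu$. Indeed, for a real polynomial $q$, (A1) shows that the chord measure of $q(\Delta/j^2)O_j$ tends to $q(|y-y'|^2)^2\mu$. Now let $q$ approximate the square root uniformly, and use the continuity of $\mu_O$ in the norm $\|O\|_2/\sqrt d$.

Let $F_j(e)=R_e\tau(O_j')R_e^{-1}$, and use the form $\langle F,F'\rangle=\mathbb E_e\operatorname{Tr}[\rho_jF^\dagger F']$ on operator-valued functions. Then
$$d^{-1}\mathbb E[\hat o^2]=\langle F_j,\,d\,\mathcal F^2F_j\rangle.$$
Let $b=b(x,y,y')$ be the length of the part of $y-y'$ orthogonal to $e_{xy}$. We claim that, for every continuous $h$ on $[0,2]$,
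$$\langle F_j,h(|\xi|/d)F_j\rangle\to\iint h(b)\,\frac{|y-y'|^2}{|x-y|}\,\mathrm d\mu\,\mathrm d\nu.\tag{B10}$$

The measure on the right is finite, and $F_j$ has degree at most $4j$. By uniform approximation it suffices to treat $h(s)=s^{2N}$. Expand
$$\big(|\zeta|^2-(e\cdot\zeta)^2\big)^N=\sum_iS_i(e)\,Q_i(\zeta)$$
with polynomials $Q_i$ and even polynomials $S_i$. Iterating Lemma 2 gives
$$(\xi^2/d^2)^NF_j=\sum_iS_i(e)\,R_e\,\tau\big(Q_i(v/j)O_j'\big)\,R_e^{-1}+O(1/j),$$
uniformly in spectral norm. The error collects reorderings of the $v_a$ and derivatives that fall on the coefficients.

Apply Lemma 6 to $C_j=(Q_i(v/j)O_j')\,O_j'$. By (A1), the measure $c\,\mathrm dy$ is the first marginal of $Q_i(y-y')\mu'$. Summing over $i$ proves (B10).

Finally, let $\chi$ be continuous and nondecreasing, equal to 0 on $[0,\frac12]$ and to 1 on $[1,\infty)$. Split $\mathcal F^2$ with the cutoff $\chi(|\xi|/\epsilon d)$. By (B9), the low part contributes $O(\epsilon^{1/3})$ to $d^{-1}\mathbb E[\hat o^2]$. By Fact 1 and (B10), the high part converges to
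$$\frac2\pi\iint\chi(b/\epsilon)\,\frac{|y-y'|^2}{b\,|x-y|}\,\mathrm d\mu\,\mathrm d\nu.$$
The product $b\,|x-y|$ is twice the area of the triangle, so the fraction equals $G$. Three distinct points of a sphere are never collinear, so $b>0$ for such points. Letting $\epsilon\to0$ and using monotone convergence proves (2). ∎

### 5. Proof of Theorem 1

Let $\alpha,\alpha'$ be the angles of the triangle at $y,y'$. The ratio of base to height is $G=\cot\alpha+\cot\alpha'$.

Let $\theta,\theta'$ be the spherical distances from $x$ to $y,y'$. The circumradius of the triangle is at most 1, so the law of sines gives $\sin\alpha'\ge|x-y|/2=\sin(\theta/2)$. Likewise $\sin\alpha\ge\sin(\theta'/2)$. Therefore
$$G\le\cot(\theta/2)+\cot(\theta'/2).\tag{B11}$$
Both marginals of $\mu$ are at most $\mathrm dy$, and
$$\int\cot(\theta/2)\,\mathrm dy=\int_0^\pi\cos^2(\theta/2)\,\mathrm d\theta=\frac\pi2.$$
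The right side of (2) is thus at most 2. By compactness, the worst-case second moment at spin $j$ is at most $(2+o(1))(2j+1)$. Maximizing over $j\le n/2$ gives the upper bound.

On the symmetric subspace, $\sigma_z^{\otimes n}$ equals $R_3$ up to a phase. Its limiting chord measure has $y$ uniform, with $y'$ the half-turn of $y$ about the third axis. The state $|0\rangle^{\otimes n}$ has $\nu=\delta_x$, with $x$ the north pole. Every triangle is then isosceles and inscribed in a great circle, with $\alpha=\alpha'=\theta/2$. Equality holds in (B11), and the limit is 2. ∎

### 6. The lower bound in Theorem 4

Let $j=n/2$ and $\Gamma=\min(k,n/k)$, so that $\Gamma^2\le n$. We choose a small constant $\eta$, then a small constant $r_0$, then a large constant $\Gamma_0$. Assume first that $\Gamma\ge\Gamma_0$.

Let $|N\rangle$ be the state with $J_3=j-N$. The input is $\psi=|0\rangle$, the coherent state at the north pole $x$. The observable has one piece at each dyadic distance from $x$, and each piece contributes order $k$ to the second moment.

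*Construction.* Fix a nonzero smooth function $0\le\chi\le1$ supported in $[1,2]$. For each $r=2^{-i}$ in $[\Gamma^{-1/3},r_0]$, put
$$s=\lfloor\eta kr\rfloor,\qquad\delta=\frac1{jr^2},\qquad W_r=\sum_N\chi(N\delta)\,|N+s\rangle\langle N|.$$
The shifts $s\ge\eta\Gamma^{2/3}-1$ are large and distinct, while $s\delta\le2\eta\Gamma^{-2/3}$ is small. Each $W_r$ is supported on indices in $[jr^2,3jr^2]$. These ranges are disjoint, so $\|\sum_rW_r\|_\infty\le1$.

Take $\phi\in C_c^\infty((0,1))$ with $0\le\phi\le1$ and $\phi=1$ on $[\eta^4,\frac12]$. Define
$$O=\phi(\Delta/k^2)\sum_r(W_r+W_r^\dagger),\qquad W_r'=k^{-1}\Lambda\,\phi(\Delta/k^2)W_r,\qquad F_r=B(\tau(W_r')\otimes\psi).$$
Then $O$ has degree at most $k$, and Fact 3 bounds its norm by a constant depending only on $\eta$. In (B1), the terms coming from $W_r$ and $W_r^\dagger$ are eigenvectors of $\xi_3+J_3$ with eigenvalues $j\mp s$. They are mutually orthogonal, so
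$$\mathbb E[\hat o^2]\ge k^2\sum_r\|\mathcal FF_r\|^2.\tag{B12}$$
We show that each summand is $\gtrsim1/k$, dropping the subscript $r$.

*Commutators.* With $t=N\delta$, we have $J_-|N\rangle=jr\varrho(t)|N+1\rangle$, where $\varrho(t)=\sqrt{(t+\delta)(2-r^2t)}$. On $[\frac12,4]$, the derivatives of $\varrho$ are bounded and $\varrho'\gtrsim1$. The operators $v_-W$ and $v_+W$ are shifts by $s+1$ and $s-1$, with coefficients
$$jr\big[\chi(t)\varrho(t+s\delta)-\chi(t+\delta)\varrho(t)\big],\qquad jr\big[\chi(t)\varrho(t+s\delta-\delta)-\chi(t-\delta)\varrho(t-\delta)\big].$$
Both coefficients equal
$$jr\chi(t)\,[\varrho(t+s\delta)-\varrho(t)]+O(1/r).$$
The main term is $\asymp\eta k\,\chi(t)$, and both coefficients have $t$-derivative $O(\eta k)$. Also $v_3W=-sW$. Commuting once more and counting the $O(jr^2)$ nonzero entries gives, with constants independent of $\eta$,
$$\|v_aW\|_\infty\lesssim\eta k,\quad\|W\|_2\lesssim r\sqrt j,\quad\|v_+W\|_2\gtrsim\eta k\,r\sqrt j,\quad\|v_av_+W\|_2\lesssim(\eta k)^2r\sqrt j.$$
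The main terms cancel to leading order in $J_-v_+W-J_+v_-W$. Hence
$$\|J_1v_2W-J_2v_1W\|_\infty\lesssim j+k/r\lesssim j.$$

The parts of $v_+W$ with $\Delta<\eta^4k^2$ and with $\Delta>k^2/2$ both have 2-norm $O(\eta^2kr\sqrt j)$. For small $\eta$, the cutoff $\phi$ therefore retains at least half the norm of $v_+W$. Fix such an $\eta$, and let constants depend on it from now on.

Fact 3 applies to the multiplier defining $W'$, uniformly in $k$. It also shows that left multiplication by $J_a$ commutes with this multiplier up to $O(j/k)$. Consequently
$$\|W'\|_2^2\gtrsim r^2d,\quad\|W'\|_\infty\lesssim1,\quad\|v_aW'\|_\infty\lesssim k,\quad\|J_1v_2W'-J_2v_1W'\|_\infty\lesssim j.\tag{B13}$$

*Localization.* If $|x-y|\ge4r$, then $N$ is binomial in the state $|y\rangle$ with mean at least $8jr^2$. By Chebyshev's inequality, $N\le3jr^2$ has probability $O(1/(jr^2))$. In Fact 3, rotations with $|g|>r$ carry weight $O(1/(kr))$. Therefore
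$$\|\langle y|W'\|+k^{-1}\|\langle y|v_aW'\|\lesssim\frac1{r\sqrt j}+\frac1{kr}\lesssim r^2\qquad\text{for }|x-y|\ge5r.\tag{B14}$$

Let $y=x-2(e\cdot x)e$. Then $R_e^{-1}\psi\propto|{-y}\rangle$, and $\tau$ exchanges the projectors onto $|y\rangle$ and $|{-y}\rangle$. Thus $\|F(e)\|=\|\langle y|W'\|$. Also
$$\int\|\langle y|W'\|^2\,\mathrm dy=\|W'\|_2^2/d\gtrsim r^2,$$
and by (B14) only $O(r^4)$ of this comes from $|x-y|\ge5r$. For small $r_0$, (A2) then gives
$$\|F\|^2\asymp r.\tag{B15}$$

*Frequency.* By axial symmetry we may evaluate at $e_2=0$. Lemma 2 gives
$$\sum_a\|\xi_aF(e)\|^2=4\|\langle y|v_2W'\|^2+4\|\langle y|(e_3v_1-e_1v_3)W'\|^2.$$
Recall that $|e_3|=|x-y|/2$ and $v_3W'=-sW'$. The second norm is $O(kr)$ when $|x-y|\le5r$, an event of probability $O(r)$. It is $O(kr^2)$ otherwise. Its mean square is therefore $O(k^2r^3)$.

For the first norm, $y_2=0$ and $|y_1|=\sin\theta$, where $\theta$ is the polar angle. Replace $J_a$ by $jy_a+O(\sqrt j)$ in the last bound of (B13). This gives
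$$\|\langle y|v_2W'\|\lesssim\min\Big(k,\frac{1+k/\sqrt j}{\sin\theta}\Big)\lesssim k\min\Big(1,\frac1{\Gamma\sin\theta}\Big).$$
By (A2), $\theta$ has a bounded density. The mean square is thus $O(k^2/\Gamma)=O(k^2r^3)$. Altogether,
$$\|\,|\xi|F\|^2\lesssim k^2r^3.\tag{B16}$$

*Conclusion.* The function $F$ is even, and $kr\ge1$. Fact 1, the Cauchy–Schwarz inequality, (B15) and (B16) give
$$\|\mathcal FF\|^2\gtrsim\frac{\|F\|^3}{\|F\|+\|\,|\xi|F\|}\gtrsim\frac1k.$$
There are $\gtrsim\log\Gamma$ values of $r$. After normalizing $O$, (B12) gives $\mathsf V(n,k)\gtrsim k\log\Gamma$.

It remains to treat $\Gamma<\Gamma_0$, where we need $\mathsf V(n,k)\gtrsim k$. The observable $J_3/j$ has variance at least 1 in the maximally mixed state, which covers bounded $k$. Otherwise $k>n/\Gamma_0$ and $n$ is large. The case already proved then applies with degree $\lfloor n/\Gamma_0\rfloor$, and gives $\mathsf V(n,k)\gtrsim n\ge k$. ∎

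### 7. Proof of Theorem 2

Throughout, $j=n/2$ and $\rho=\mathbb 1/d$.

*(a)* Let $f$ be any unbiased estimator. Its outcome projectors, weighted by $f$, average to $O$. Pairing this identity with $\Lambda O$ gives
$$\mathbb E[f\hat o]=\operatorname{Tr}[O\Lambda O]/d=\mathbb E[\hat o^2].$$
By the Cauchy–Schwarz inequality, $\mathbb E[f^2]\ge\operatorname{Tr}[O\Lambda O]/d$. Since $\Lambda\ge\Lambda^2/(2d)\ge2\Delta/d$, the parallelogram law gives
$$\mathbb E[f^2]\ge\frac2{d^2}\Big(4j(j+1)\|O\|_2^2-\sum_a\|\{J_a,O\}\|_2^2\Big).\tag{B17}$$

We now construct an observable that nearly anticommutes with every $J_a$. Divide the positive eigenvalues of $J_3$ into intervals $I$ of $\lfloor\sqrt d\rfloor$ consecutive values, discarding the remainder. Put $t_I=\min I+\max I$ and
$$W=\sum_I\sum_{m\in I}(-1)^{j-m}|m-t_I\rangle\langle m|,\qquad O=W+W^\dagger.$$
Since $I-t_I=-I$, we have $\|O\|_\infty=1$ and $\|O\|_2^2=d-O(\sqrt d)$. The nonzero entries of $\{J_3,W\}$ are $O(\sqrt d)$.

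The ladder coefficients $c_m=\sqrt{j(j+1)-m(m+1)}$ satisfy $c_m=c_{-m-1}$. For $m\in I$, it follows that
$$|c_{m-t_I}-c_m|^2\le|c_{m-t_I}^2-c_m^2|\lesssim d^{3/2}.$$
Because of the alternating sign, this bounds the squared norm of each column of $\{J_\pm,W\}$ away from the ends of the intervals. The other $O(\sqrt d)$ columns have squared norm $O(d^2)$. Thus $\sum_a\|\{J_a,O\}\|_2^2\lesssim d^{5/2}$, and (B17) gives $\mathbb E[f^2]\ge2d-O(\sqrt d)$. The mean of $f$ is $\operatorname{Tr}O/d=0$.

*(b)* Compress the measurement to the symmetric subspace and write it as $d\,\sigma_z\,\pi(\mathrm dz)$. Here the $\sigma_z$ are states and $\pi$ is the outcome distribution for $\rho$. The positive semidefinite superoperator
$$\mathcal N(A)=d\int\operatorname{Tr}[\sigma_zA]\,\sigma_z\,\mathrm d\pi$$
fixes $\mathbb 1$ and has trace at most $d$. Its mean eigenvalue on traceless operators is therefore at most $1/(d+1)$.

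Take a traceless $O$ with $\|O\|_\infty=1$ and $\|O\|_2^2\ge d-1$. Averaging over unitary conjugates shows that we may choose it with $\operatorname{Tr}[O\mathcal N(O)]\le\|O\|_2^2/(d+1)$. For any unbiased $f$,
$$\|O\|_2^2=d\int f(z)\operatorname{Tr}[\sigma_zO]\,\mathrm d\pi\le\big(d\,\mathbb E[f^2]\operatorname{Tr}[O\mathcal N(O)]\big)^{1/2}.$$
Hence $\operatorname{Var}[f]=\mathbb E[f^2]\ge(d^2-1)/d\ge n$. ∎
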